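# A Sufficient Descent Method with One Stale Gradient and Optimal Rate for Monotone Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient descent direction of Qian and Cui is built from the gradients at two successive points. We ask what it achieves when the gradient is replaced by a monotone $L$-Lipschitz map $F$ that has a zero, and how the answer depends on the age of the values it may use. With a constant step size of at most $1/(100L)$, the direction gives $\|F(x_N)\|=O(N^{-1/2})$. We add to it a small multiple of one stored value of $F$ that is at most $m$ iterations old. The new direction keeps the sufficient descent property and, for a prescribed budget $N\ge m$, gives $\|F(x_N)\|=O((mN)^{-1/2})$. This order is sharp among methods whose steps combine values of age at most $m$ with a bounded sum of absolute coefficients. For $m=N$ it is the optimal order $1/N$, reached without an anchor point or momentum. A randomized variant with fixed coefficients has root mean square residual $O(1/k)$ at every iteration and needs no budget.

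## 1. Introduction

We study the system of equations

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz and has a zero $x^*$. Smooth convex minimization and smooth convex-concave saddle point problems are special cases. Our methods have the form

$$x_{k+1}=x_k+\alpha d_k,\qquad k=0,1,2,\ldots,\tag{2}$$

with a constant step size $\alpha>0$. We write $g_k=F(x_k)$, $g_{-1}=g_0$, $y_{k-1}=g_k-g_{k-1}$, $Y_k=\|y_k\|$, and $R=\|x_0-x^*\|$. The norm is Euclidean. As in minimization, the directions have the *sufficient descent property* if

$$g_k^Td_k\le -c\|g_k\|^2\tag{3}$$

for a constant $c>0$. When such directions are applied to (1), they are usually combined with a line search and the hyperplane projection of Solodov and Svaiter [1].

In [2], Qian and Cui, following Zhang et al. [3], introduced the direction

$$p_k=-g_k+\beta_kg_{k-1}-\theta_ky_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \theta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{4}$$

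For minimization with Armijo-type line searches, they proved that $\liminf\|g_k\|=0$. Unlike a conjugate gradient direction, (4) contains no earlier direction and no earlier iterate.

In [4], Popov proposed a method that, for (1), has the same feature. Its direction is

$$d_k=-g_k-y_{k-1}.\tag{5}$$

For small $\alpha$ it satisfies $\|g_N\|=O(N^{-1/2})$ [5, 6], and this order is sharp for stationary linear methods [7]. Li [8] studied a version whose coefficients depend on two consecutive values of $F$.

In [9], Yoon and Ryu obtained the order $1/N$ by *anchoring*, that is, by adding a multiple of $x_0-x_k$ to the step. They also showed that for each $N$ there is an affine instance of (1) on which every method with $x_k\in x_0+\operatorname{span}\{g_0,\ldots,g_{k-1}\}$ has

$$\|g_N\|\ge LR/(N+1).\tag{6}$$

The optimal order is also known with one evaluation per iteration, by anchoring [10] or by momentum [11]. In all these methods a step is a combination of the whole history $g_0,\ldots,g_k$.

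Recently, Wu et al. [12] removed the anchor for biaffine saddle point problems. They reached $O(N^{-1+\varepsilon})$ by the choice of step sizes alone, and asked whether such acceleration extends to general monotone problems. See also [13] for partly negative step sizes. To our knowledge, for general (1), no order better than $N^{-1/2}$ has been published for any method whose steps combine a bounded number of values of $F$.

Formula (4) suggests a different question: must the remembered gradient be a recent one? We study the direction

$$d_k=p_k+\lambda v,\tag{7}$$

where $v=g_j$ is a single stored value that is replaced only occasionally. The motivation is the identity

$$\phi_\lambda(g,v):=(1-\lambda)\|g\|^2+\lambda\|g-v\|^2=\|g-\lambda v\|^2+\lambda(1-\lambda)\|v\|^2.\tag{8}$$

While $v$ is fixed, the method works on the equation $F(x)=\lambda v$, which is familiar from the Newton homotopy [14]. Monotonicity then keeps the right side of (8) essentially nonincreasing. Replacing $v$ by the current value $g$ removes the term $\lambda\|g-v\|^2$. If $F$ turns slowly along the iterates, this gain is quadratic in the age of $v$, so it pays to wait.

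For $\alpha\le1/(100L)$, we prove that (7) satisfies (3) and that, for a prescribed budget $N$ and stored values of age at most $m\le N$,

$$\|g_N\|=O\!\left(\frac{R}{\alpha\sqrt{mN}}\right).$$

Thus three values of $F$ per step, only one of them new, suffice for the optimal order on the whole class (1). No line search or projection is needed. The stored value is an extra ingredient, so this does not settle the step size question of [12].

Section 2 states the algorithm and proves sufficient descent. Section 3 contains the rates and the randomized variant. Section 4 gives a matching lower bound for bounded coefficients, and Section 5 concludes.

## 2. New Algorithm

The iterations are grouped into *cycles*, and the stored value is fixed during a cycle.

**Algorithm 1.**

*Step 1.* Choose $0<\alpha\le 1/(100L)$ and a point $x_0$ with $g_0\ne0$. Set $k:=0$.

*Step 2.* Start a cycle by setting $j:=k$ and $v:=g_j$. Choose a weight $\lambda\in[0,1/100]$ and integers $1\le\ell\le\tau$.

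*Step 3.* Compute $d_k$ from (4) and (7). Set $x_{k+1}=x_k+\alpha d_k$ and $k:=k+1$.

*Step 4.* If

$$\|g_k-v\|^2\ge\frac{k-j}{16\tau}\|v\|^2,\tag{9}$$

call the cycle *successful* and go to Step 2.

*Step 5.* If $k-j=\ell$, call the cycle *expired* and go to Step 2. Otherwise go to Step 3.

Let $v_k$ be the stored value used in $d_k$, and put $w_k=d_k-p_k$. Either $v_k=g_k$, or (9) has failed with $k-j<\tau$. Therefore

$$\|g_k-v_k\|\le\tfrac14\|v_k\|,\qquad \|v_k\|\le\tfrac43\|g_k\|,\qquad \|w_k\|\le\tfrac1{75}\|g_k\|.\tag{10}$$

**Theorem 2.** *If $F$ is $L$-Lipschitz, then Algorithm 1 is well defined, and for all $k\ge0$,*

$$\|d_k+g_k\|\le\tfrac1{25}\|g_k\|,\qquad Y_k\le\tfrac1{96}\|g_k\|.\tag{11}$$

*In particular, (3) holds with $c=24/25$.*

*Proof.* Put $u_k=Y_{k-1}/\|g_{k-1}\|$. Suppose that $g_{k-1}\neq0$ and $u_k\le1/96$, as is the case for $k=0$. The ratio $\|g_k\|/\|g_{k-1}\|$ lies in $[1-u_k,1+u_k]$. Hence $g_k\ne0$, $Y_{k-1}\le\|g_k\|/95$, and

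$$|\beta_k|\le1.011u_k,\qquad|\theta_k-1|\le2.011u_k,\qquad\|p_k+g_k\|\le2.04Y_{k-1}.\tag{12}$$

By (10),

$$\|d_k+g_k\|\le\left(\frac{2.04}{95}+\frac1{75}\right)\|g_k\|\le\frac1{25}\|g_k\|.$$

It follows that $Y_k\le\alpha L\|d_k\|\le0.0104\|g_k\|\le\|g_k\|/96$, which completes the induction. □

## 3. Convergence Analysis

The following conditions are in force throughout this section.

**Assumption 3.**

(i) $(F(x)-F(x'))^T(x-x')\ge0$ and $\|F(x)-F(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

(ii) $F$ has a zero. The symbol $x^*$ denotes any one of its zeros.

Define

$$b_k=\beta_k+\theta_k,\qquad\gamma_k=1+\theta_k-b_{k+1},\qquad e_k=p_k+b_{k+1}g_k=b_kg_{k-1}-\gamma_kg_k.$$

From (11) and (12),

$$\begin{gathered}|b_k-1|\le3.03u_k,\qquad|\gamma_k-1|\le2.02u_k+3.03u_{k+1}\le0.06,\\ \|e_k\|\le2.04Y_{k-1}+3.03Y_k\le0.054\|g_k\|.\end{gathered}\tag{13}$$

As in the analyses of Popov's method [5, 6], we use auxiliary points at which the algorithm never evaluates $F$. Ours are

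$$z_k=x_k+\alpha b_kg_{k-1},\qquad \xi_k=x_k+\alpha e_k.$$

Substitution in (2) gives

$$z_{k+1}=x_k+\alpha(e_k+w_k)=z_k-\alpha(\gamma_kg_k-w_k),\tag{14}$$

$$\xi_{k+1}=\xi_k-\alpha(\gamma_{k+1}g_{k+1}-w_k).\tag{15}$$

Put $h_k=F(\xi_k)$, $\delta_k=\|h_k-g_k\|$, and $D_k=\|z_k-x^*\|$. Then $\delta_k\le\|e_k\|/100$ and $D_0\le1.01R$. We will repeatedly use the vector identity

$$\|a'-w\|^2-\|a-w\|^2=2(a'-a)^T(q-w)+\|a'-q\|^2-\|a-q\|^2.\tag{16}$$

**Lemma 4.** *Fix $\lambda\in[0,1/100]$ and let $V_k=\phi_\lambda(h_k,v_k)+\frac13(Y_{k-1}^2-Y_k^2)$. For every $k\ge0$,*

$$0.98\|g_k\|^2\le V_k\le1.01\|g_k\|^2.\tag{17}$$

*If $d_k$ is formed with the weight $\lambda$, then*

$$V_{k+1}\le V_k-\tfrac\lambda2\|v_{k+1}-v_k\|^2.\tag{18}$$

*Proof.* By (10), (11), and (13), we have $\delta_k\le0.001\|g_k\|$, $\|h_k-v_k\|\le\|h_k\|$, and $Y_{k-1},Y_k\le\|g_k\|/95$. These give (17).

Let $S=\max\{Y_{k-1},Y_k,Y_{k+1}\}$. By (13),

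$$\delta_k,\delta_{k+1}\le0.051S,\qquad\|h_{k+1}-h_k\|\le1.102S,\qquad|\gamma_{k+1}-1|\,\|g_k\|\le5.1S.$$

Monotonicity and (15) give $(h_{k+1}-h_k)^T(g_{k+1}-w_k/\gamma_{k+1})\le0$. Hence

$$2(h_{k+1}-h_k)^T(g_{k+1}-w_k)\le2(1.102S)\frac{5.1S}{0.94\cdot75}\le0.17S^2.$$

Also $\|h_k-g_{k+1}\|^2\ge Y_k^2-2Y_k\delta_k\ge Y_k^2-0.102S^2$. Applying (8) and (16) with $q=g_{k+1}$, we obtain

$$\phi_\lambda(h_{k+1},v_k)\le\phi_\lambda(h_k,v_k)-Y_k^2+0.28S^2.$$

If $v_{k+1}\ne v_k$, then $v_{k+1}=g_{k+1}$ and $\|h_{k+1}-v_k\|^2\ge\frac12\|v_{k+1}-v_k\|^2-\delta_{k+1}^2$. So, whether or not the stored value changes,

$$\phi_\lambda(h_{k+1},v_{k+1})\le\phi_\lambda(h_{k+1},v_k)-\tfrac\lambda2\|v_{k+1}-v_k\|^2+2\lambda\delta_{k+1}^2.$$

Add the last two inequalities. Since $0.28S^2+2\lambda\delta_{k+1}^2\le\frac13(Y_{k-1}^2+Y_k^2+Y_{k+1}^2)$, the result is (18). □

We record two consequences. If $d_j,\ldots,d_{k-1}$ all use the same weight, then

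$$\|g_k\|^2\le\tfrac{101}{98}\|g_j\|^2.\tag{19}$$

If a successful cycle starts at $j$ and has length $\nu$, then (9), (17), and (18) give

$$V_{j+\nu}\le\exp\!\left(-\frac{\lambda\nu}{33\tau}\right)V_j.\tag{20}$$

The stored value enters (7) with a positive sign, so it can push the iterates away from $x^*$. The next lemma shows that the first few iterations of a cycle compensate for this, up to a term of second order in $\lambda$.

**Lemma 5.** *For every $k\ge0$,*

$$D_{k+1}^2\le D_k^2-2\alpha(\gamma_kg_k-w_k)^T(x_k-x^*)-0.9\alpha^2\|g_k\|^2.\tag{21}$$

*Every cycle that starts at $j$ and has length $\nu$ satisfies*

$$D_{j+\nu}^2\le\left(1+\frac{\lambda^2\nu}{2\tau}\right)D_j^2-\frac\lambda4\alpha^2\nu^2\|g_j\|^2.\tag{22}$$

*Proof.* By (10), (11), (13), and (14),

$$0.955\alpha\|g_k\|\le\|z_k-x_k\|\le1.05\alpha\|g_k\|,\qquad\|z_{k+1}-x_k\|\le0.07\alpha\|g_k\|.\tag{23}$$

Identity (16) with $q=x_k$ and $w=x^*$ now gives (21). Monotonicity gives $g_k^T(x_k-x^*)\ge0$, so (22) holds when $\lambda=0$.

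Let $\lambda>0$, and put

$$v=g_j,\qquad A=\alpha\nu\|v\|,\qquad r=\lceil2\lambda\nu\rceil,\qquad\eta=\sqrt{\frac{\lambda\nu}{8\tau}}\le0.036.$$

Note that $1\le r\le\nu$. For $0\le t<\nu$, define

$$s_t=v^T(x_{j+t}-x^*),\qquad M_t=g_{j+t}^T(x_{j+t}-x^*)\ge0.$$

By (10) and (11), $\|d_{j+t}+v\|\le\frac13\|v\|$. Thus the sequence $s_t+\frac23\alpha t\|v\|^2$ is nonincreasing. Comparing its averages over $t<r$ and over $t<\nu$ gives

$$\frac1r\sum_{t<r}s_t-\frac1\nu\sum_{t<\nu}s_t\ge\frac{\alpha(\nu-r)}3\|v\|^2.\tag{24}$$

For $t<r$ we have $t<2\lambda\nu$, and either $t=0$ or (9) fails at $j+t$. Hence $\|g_{j+t}-v\|\le\eta\|v\|$. By (23) and $\|d_{j+t}\|\le\frac43\|v\|$, we also have $\|x_{j+t}-x^*\|\le D_j+\frac43A$. Therefore

$$M_t\ge s_t-\eta\|v\|\left(D_j+\tfrac43A\right),\qquad t<r.\tag{25}$$

Since $\gamma_{j+t}\ge\frac12\ge\lambda\nu/r$ and $M_t\geq 0$,

$$\sum_{t<\nu}(\gamma_{j+t}M_t-\lambda s_t)\ge\lambda\nu\left(\frac1r\sum_{t<r}M_t-\frac1\nu\sum_{t<\nu}s_t\right).$$

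Sum (21) over the cycle. Using (24), (25), and $0.9\|g_{j+t}\|^2\ge\frac12\|v\|^2$, we find

$$D_{j+\nu}^2-D_j^2\le-\tfrac23\lambda\alpha^2\nu(\nu-r)\|v\|^2-\tfrac12\alpha^2\nu\|v\|^2+2\lambda\eta A\left(D_j+\tfrac43A\right).$$

Because $\nu-r\ge0.98\nu-1$, the first two terms total at most $-0.65\lambda A^2$. The last term is at most $\lambda(4\eta^2D_j^2+0.25A^2+0.1A^2)$. This proves (22). □

A *stage* with parameters $(\lambda,\tau,\ell)$, where $\lambda>0$ and $T=100\tau/\lambda$ is an integer, is a block of $T$ iterations made up of cycles with these parameters. If fewer than $\ell$ iterations remain when a cycle starts, its cap $\ell$ is lowered to the number remaining.

**Lemma 6.** *A stage that starts at iteration $s$ satisfies*

$$D_{s+T}\le e^{25\lambda}D_s,\qquad\|g_{s+T}\|\le\frac12\max\left\{\|g_s\|,\frac{D_s}{\alpha\sqrt{\ell\tau}}\right\}.\tag{26}$$

*Proof.* Iterating (22) over the cycles of the stage gives

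$$D_{s+T}^2+\frac\lambda4\alpha^2\sum_{\text{cycles}}\nu^2\|g_j\|^2\le e^{50\lambda}D_s^2.\tag{27}$$

This proves the first inequality. For the second we distinguish two cases.

*Case 1.* Successful cycles cover at least $T/2$ iterations. By (17), (18), and (20),

$$\|g_{s+T}\|^2\le\tfrac{101}{98}e^{-100/66}\|g_s\|^2\le\tfrac14\|g_s\|^2.$$

*Case 2.* Expired cycles cover more than $T/2$ iterations. At most one of them is shorter than $\ell$, so those of length $\ell$ cover at least $T/2-\ell\ge T/3$ iterations. By (19) and (27),

$$\frac\lambda4\alpha^2\cdot\frac{\ell T}3\cdot\frac{98}{101}\|g_{s+T}\|^2\le1.65D_s^2.$$

Since $\lambda T=100\tau$, this implies $\|g_{s+T}\|^2\le D_s^2/(4\alpha^2\ell\tau)$. □

We first treat the unmodified direction (4).

**Theorem 7.** *If $\lambda=0$ in every cycle, then $x_k$ converges to a zero of $F$, and*

$$\|g_N\|\le\frac{1.1R}{\alpha\sqrt{N+1}}\qquad\text{for all }N\ge0.$$

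*Proof.* By (21), $0.9\alpha^2\sum_{k\le N}\|g_k\|^2\le(1.01R)^2$. Combining this with (19) gives the bound. By (21), $D_k$ is also nonincreasing for every zero $x^*$, so $\{z_k\}$ has a cluster point. Since $g_k\to0$ and $z_k-x_k\to0$, this point is a zero. Taking it as $x^*$ shows that both sequences converge to it. □

Our main result is the following.

**Theorem 8.** *Let $1\le m\le N$ be integers. Let $I$ be the largest integer $I\ge0$ with $6\cdot10^4\cdot2^I\le N$, or $I=0$ if there is none. Run Algorithm 1 through the stages*

$$\lambda_i=\frac1{100(I-i)^2},\qquad\tau_i=2^i,\qquad\ell_i=\min\{m,2^i\},\qquad i=0,\ldots,I-1,$$

*and use $\lambda=0$, $\ell=\tau=1$ afterwards. Then each $d_k$ combines at most three values of $F$, none more than $m$ iterations old, and*

$$\|g_N\|\le\frac{2\cdot10^5\,R}{\alpha\sqrt{mN}}.\tag{28}$$

*Proof.* For $I\ge1$, the stages take

$$10^4\cdot2^I\sum_{t=1}^It^22^{-t}\le6\cdot10^4\cdot2^I\le N$$

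iterations. Let $k_i$ be the number of iterations in the first $i$ stages. By Lemma 6,

$$D_{k_i}\le1.01e^{\pi^2/24}R\le\bar D:=1.53R,\qquad 0\le i\le I.$$

Define $\tau_I$ and $\ell_I$ by the same formulas as above. We claim that

$$\|g_{k_i}\|\le\frac{\bar D}{\alpha\sqrt{\ell_i\tau_i}},\qquad0\le i\le I.$$

For $i=0$ this follows from $\|g_0\|\le LR$. The induction step follows from (26), because $\ell_{i+1}\tau_{i+1}\le4\ell_i\tau_i$.

The choice of $I$ gives $\tau_I\ge N/(1.2\cdot10^5)$, and hence $\ell_I\ge m/(1.2\cdot10^5)$. Finally, $\|g_N\|\le1.02\|g_{k_I}\|$ by (19). Together these estimates give (28). □

For $m=N$ and $\alpha=1/(100L)$, the bound is $O(LR/N)$, which matches (6). The schedule does not use $R$.

Under an error bound, a simpler schedule needs neither a budget nor the error bound constant.

**Theorem 9.** *Suppose also that $\|F(x)\|\ge\mu\operatorname{dist}(x,F^{-1}(0))$ for all $x$, where $\mu>0$. Run Algorithm 1 with $\lambda=1/100$ and $\ell=\tau$, starting from $\tau=1$ and doubling $\tau$ after each expired cycle. Then*

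$$\|g_k\|\le1.02\exp\!\left(-\frac{\alpha\mu k}{3\cdot10^5}\right)\|g_0\|\qquad\text{for all }k\ge0.$$

*Proof.* Suppose that a cycle starting at $j$ expires, and let $x^*$ be the zero nearest to $x_j$. Since $\mu\le L$, (23) gives $D_j\le1.011\|g_j\|/\mu$. The right side of (22), with $\nu=\tau$, is nonnegative, and so $\tau\le21/(\alpha\mu)$.

Thus $\tau$ never exceeds $\bar\tau=42/(\alpha\mu)$, and the expired cycles have total length at most $\bar\tau$. At least $k-2\bar\tau$ of the first $k$ iterations therefore belong to completed successful cycles. By (18) and (20),

$$V_k\le V_0\exp\!\left(-\frac{k-2\bar\tau}{3300\bar\tau}\right).$$

The claim follows from (17). □

The budget in Theorem 8 can be avoided, and the constant greatly reduced, by replacing the stored value at random times. For this we freeze the coefficients of (4) at $\beta_k=0$ and $\theta_k=1$, their values when $g_k=g_{k-1}$. This gives (5). Property (3) is not claimed for this variant.

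**Theorem 10.** *Let $0<\alpha\le1/(4L)$, $v_0=g_0$, and*

$$x_{k+1}=x_k-\alpha\left(2g_k-g_{k-1}-\tfrac12v_k\right).\tag{29}$$

*Independently for each $k\ge1$, set $v_k=g_k$ with probability $9/(k+12)$, and $v_k=v_{k-1}$ otherwise. Then*

$$\left(\mathbb E\|g_k\|^2\right)^{1/2}\le\frac{14R}{\alpha(k+12)}\qquad\text{for all }k\ge0,$$

*and $\sup_k k\|g_k\|<\infty$ almost surely.*

*Proof.* Translate so that $x^*=0$. In this proof let $\xi_k=x_k-\alpha y_{k-1}$, $h_k=F(\xi_k)$, and $\delta_k=\|h_k-g_k\|\le Y_{k-1}/4$. With $t=k+12$, define

$$W_k=\phi_{1/2}(h_k,v_k)+\delta_k^2,\qquad E_k=\frac12\|\xi_k\|^2+\frac{\alpha t}{16}v_k^T\xi_k+\frac{\alpha^2t^2}{64}W_k.$$

Minimizing the first two terms over $\xi_k$, and then using (8) and the Cauchy–Schwarz inequality, gives

$$E_k\ge\frac{\alpha^2t^2}{64}\left(\|h_k-\tfrac12v_k\|^2+\tfrac18\|v_k\|^2+\delta_k^2\right)\ge\frac{\alpha^2t^2}{256}\|g_k\|^2.\tag{30}$$

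Let $\mathbb E_k$ denote expectation given the random choices up to index $k$. These choices determine $v=v_k$, $g=g_{k+1}$, $h=h_{k+1}$, $\delta=\delta_{k+1}$, and

$$\xi_{k+1}=\xi_k-\alpha\left(g-\tfrac12v\right).$$

Moreover, $(t+1)\mathbb E_kv_{k+1}=9g+(t-8)v$. The expected change in the first two terms of $E_k$ is therefore

$$-\frac{7\alpha}{16}g^T\xi_{k+1}-\frac{\alpha^2}2\|g-\tfrac12v\|^2-\frac{\alpha^2t}{32}\left(\|g\|^2-\|g-v\|^2\right).$$

Here $g^T\xi_{k+1}\ge-\alpha g^Ty_k$, because $g^Tx_{k+1}\ge0$.

For the third term, let $W'=\phi_{1/2}(h,v)+\delta^2$. By monotonicity at $\xi_k,\xi_{k+1}$, identity (16), and $\|h_k-g\|^2\ge\frac12Y_k^2-\delta_k^2$,

$$W'\le W_k+2\delta^2-\tfrac12Y_k^2\le W_k-\tfrac38Y_k^2.$$

Also

$$\mathbb E_kW_{k+1}=W'-\frac9{2(t+1)}\left(\|h-v\|^2-\delta^2\right).$$

Collecting terms, we obtain

$$\begin{aligned}\frac{64}{\alpha^2}(\mathbb E_kE_{k+1}-E_k)\le{}&28g^Ty_k-2t\|g\|^2+2t\|g-v\|^2-\tfrac38t^2Y_k^2\\&+(t+\tfrac12)\left(\|h\|^2+\|h-v\|^2+2\delta^2\right)\\&-\tfrac92(t+1)\left(\|h-v\|^2-\delta^2\right).\end{aligned}$$

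Insert $\|h\|^2\le\frac54\|g\|^2+5\delta^2$ and $\|g-v\|^2\le\frac32\|h-v\|^2+3\delta^2$. The resulting coefficient of $\|h-v\|^2$ is negative. Since $\delta^2\le Y_k^2/16$ and $t\ge12$, the right side is at most

$$\begin{aligned}&28g^Ty_k-\left(\tfrac34t-\tfrac58\right)\|g\|^2-\left(\tfrac38t^2-\tfrac{35t+16}{32}\right)Y_k^2\\&\qquad\le28g^Ty_k-7\|g\|^2-28Y_k^2=-7\|g-2y_k\|^2\le0.\end{aligned}$$

Thus $E_k$ is a nonnegative supermartingale, and in particular it is almost surely bounded. From $\alpha\|g_0\|\le R/4$ we get $E_0\le\frac{97}{128}R^2$. Both claims now follow from (30). □

**Remark 11.** Replacing a snapshot at random times is a device from loopless variance reduction [15]. If $v_k$ in (29) is replaced by the corresponding weighted average of all past values, one obtains a momentum method of the type studied in [11], and $E_k$ resembles the energies used for such methods. Theorem 10 shows that a single sample of this average is enough, even though it is typically held for a number of iterations proportional to $k$.

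## 4. Comparison on a Test Problem

In place of numerical experiments, we compare methods analytically on one test problem. Identify $\mathbb R^2$ with $\mathbb C$ and let

$$F(x)=\mathrm i\omega x,\qquad0<\omega\le L,\qquad|x_0|=R>0.\tag{31}$$

This map satisfies Assumption 3, and it satisfies the error bound with $\mu=\omega$. Consider any method of the form

$$x_{k+1}=x_k-\sum_{t=0}^{\min\{m,k\}}c_{k,t}\,g_{k-t},\qquad\sum_t|c_{k,t}|\le B,\tag{32}$$

where $m\ge1$ and $B\ge1/L$. The real coefficients may be adaptive or random. Linear examples of this kind were used for stationary methods in [7]; here we track the dependence on $m$.

**Theorem 12.** *If $B\omega m\le1/4$, then every method (32) applied to (31) satisfies*

$$\|g_k\|\ge(1-4mB^2\omega^2)^k\|g_0\|.\tag{33}$$

*In particular, for $N\ge m$ and $\omega=1/(4B\sqrt{mN})$,*

$$\min_{k\le N}\|g_k\|\ge\frac{3R}{16B\sqrt{mN}}.\tag{34}$$

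*Proof.* Put $\sigma=B\omega$. We show by induction that $|x_{k+1}/x_k-1|\le2\sigma$. If this holds at all earlier indices, then $x_k\ne0$, and for $t\le\min\{m,k\}$,

$$\left|\frac{x_{k-t}}{x_k}-1\right|\le(1-2\sigma)^{-m}-1\le4\sigma m\le1.$$

By (32),

$$\frac{x_{k+1}}{x_k}=1-\mathrm i\omega\sum_tc_{k,t}-\mathrm i\omega\sum_tc_{k,t}\left(\frac{x_{k-t}}{x_k}-1\right).$$

The second term is purely imaginary and has modulus at most $\sigma$. The third has modulus at most $4\sigma^2m\le\sigma$. This completes the induction. Taking real parts gives $|x_{k+1}/x_k|\ge1-4\sigma^2m$, which is (33). For the stated $\omega$ and $k\le N$, we have $(1-4\sigma^2m)^k\ge3/4$, and (34) follows. □

The method of Theorem 8 has the form (32) with $B=1/L$, since $\alpha(1+\theta_k+b_k+\lambda)\le4\alpha$. Hence, for each fixed value of $BL\ge1$ and all $1\le m\le N$, the best worst-case residual in the class (32) is

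$$\Theta\!\left(\frac{LR}{\sqrt{mN}}\right).$$

The case $m=1$ shows that the order in Theorem 7 is sharp. By (33), it also shows that for $\mu\le L/4$ the method of Theorem 7 can need order $(L/\mu)^2$ iterations to halve the residual. With one stale value and $\alpha=1/(100L)$, Theorem 9 needs only $O(L/\mu)$.

## 5. Conclusions

With a small constant step size, the direction of Qian and Cui solves monotone Lipschitz equations at the rate $N^{-1/2}$. Among methods with bounded coefficients, this rate is limited by the age of the values used, not by their number. Values of age at most $m$ allow exactly the order $(mN)^{-1/2}$. For a prescribed budget, a sufficient descent method attains this order with three values per step, up to the optimal order $1/N$.

The deterministic constants are large and have not been optimized. The stored value also takes as much memory as an anchor point, so we claim no practical advantage over anchored methods. Two questions are not settled here: whether a deterministic replacement rule can give $O(1/k)$ without a budget, and whether two successive values with unbounded coefficients can beat $N^{-1/2}$ on general monotone equations.
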